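\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\TV}[1]{\lVert #1\rVert_{\mathrm{TV}}}
\newcommand{\Explore}{\textsc{Explore}}

\title{A Short Proof of Hierarchy Recovery\\ in Meta-Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical reinforcement learning depends on having a good hierarchy, yet few methods provably find one. Chua, Lei and Lee showed that in tabular meta-RL, a latent hierarchy can be recovered sample-efficiently from tasks satisfying a coverage condition. Their proof follows an iterative search over MDPs with borrowed dynamics, and relies on two regret theorems and on the analysis of reward-free RL. We prove the same guarantee with a simpler learner, using only the inequalities of Hoeffding and Markov. The idea is that an optimistic value function for one task satisfies a list of Bellman inequalities, and the bottlenecks of the hierarchy are exactly the state-action pairs at which another task violates such an inequality. All bottlenecks are therefore found in one round of scalar mean tests. The argument also removes two assumptions and several terms of the query complexity.
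\end{abstract}

\section{Introduction}

Hierarchical reinforcement learning (HRL) breaks a long task into short skills that can be reused \citep{sutton1999}. Its benefits depend on where the task is broken up, and most theoretical work takes that choice as given.

An exception is the work of \citet{chua2021}. In their model, $T$ tabular tasks have the same dynamics everywhere except at a few state-action pairs, called \emph{exits}, which join clusters of states. Their main result is a meta-training guarantee: under a coverage condition, a learner can find the exits and learn to plan within every cluster, without estimating the full dynamics of every task.

However, the proof is long. The learner discovers exits over many rounds. In each round it optimizes over MDPs assembled from different tasks, plays the resulting policy, compares next-state distributions in total variation, and relearns any new exit in every task. The analysis needs a simulation bound that is uniform over the assembled MDPs, and an induction on the set of discovered exits. It also imports the regret bounds of UCBVI \citep{azar2017} and \textsc{Euler} \citep{zanette2019}, along with the reward-free analysis of \citet{jin2020}.

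In this work, we obtain the guarantee without these steps. We keep the model and the required outputs, but replace the learner; we make no claim about the original procedure. We make three contributions:

\begin{enumerate}
\item \textbf{A one-round test for exits.} We show that coverage forces every exit to violate a Bellman inequality of some task by a definite margin. Detecting this takes an estimate of one mean, and no search or induction.

\item \textbf{A self-contained analysis.} One elementary exploration lemma replaces the three imported results. The rest of the proof consists mainly of applications of one telescoping identity.

\item \textbf{Fewer assumptions.} We need neither a separation between exit dynamics nor comparable reachability across tasks. Like the original, our bound is stated up to logarithms and a polynomial in the horizon, and in this sense it is never larger.
\end{enumerate}

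\section{Related Work}

The closest work is \citet{chua2021}, and we know of no other proof of their guarantee. All comparisons refer to the October 2021 version. Besides the model, we take three ideas from that paper and reprove what we need: near-optimal policies visit important pairs, exploring one task for twice the horizon covers every cluster, and the resulting model suffices for planning within clusters. Other analyses of HRL \citep{wen2020,drappo2024,jonsson2026} assume that the decomposition is known.

Our exploration routine is assembled from known ideas. Optimistic Q-learning with a loss of $1+1/H$ per step is due to \citet{jin2018}. The stage schedule, and the argument that charges each stage to the one before, come from \citet{zhangzhou2020}. Running Q-learning without rewards was proposed by \citet{zhangma2020}, and bonuses of order $1/n$ for reward-free exploration by \citet{menard2021}. More elaborate methods achieve much better horizon dependence for related exploration problems \citep{ridel2026,chen2026}; we do not try to optimize it.

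Bounding the optimal value through Bellman inequalities is the classical linear programming view of MDPs \citep{puterman1994}. For learned value functions, this property is essentially the strong optimism of \citet{simchowitz2019}; see also the policy certificates of \citet{dann2019}. Our step is to check the inequalities of one task against samples from another.

\section{Notation}

An MDP $\M=(\cS,\cA,\PP,r,H)$ has $S$ states, $A$ actions, stationary dynamics $\PP$, rewards in $[0,1]$, and time steps $h=0,\dots,H-1$. We write $e=(s,a)$ for a state-action pair, $e_h=(s_h,a_h)$ for the pair used at time $h$, and $\PP f(e)=\sum_{s'}\PP(s'\mid e)f(s')$. Policies may depend on the history. The value of $\pi$ from the starting state $s_0$ is $V^\pi(\M)$. The optimal value $V^*(\M)$ is attained by a deterministic Markov policy. The notation $\tilde O$ hides logarithmic factors.

For any policy $\pi$ and any functions $W_0,\dots,W_H$ on $\cS$ with $W_H=0$, telescoping gives
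\begin{equation}\label{eq:tel}
V^\pi(\M)-W_0(s_0)=\E_\pi\sum_{h<H}\bigl[r(e_h)+\PP W_{h+1}(e_h)-W_h(s_h)\bigr].
\end{equation}

The \emph{empirical model} $(\hat\PP,n)$ of a batch of episodes is defined as follows. If $e=(s,a)$ was used, then $n(e)$ is the number of uses and $\hat\PP(\cdot\mid e)$ is the empirical distribution of the next state. Otherwise, $n(e)=1$ and $\hat\PP(s\mid e)=1$.

\section{Setting}

The definitions and assumptions in this paper are those of \citet{chua2021}, weakened where indicated. There are $T$ tasks $\M_t=(\cS,\cA,\PP_t,r_t,H)$ with a common starting state $s_0$, known rewards and unknown dynamics.

\begin{definition}[Latent hierarchy]
The states are partitioned into clusters. Each cluster $Z$ has entrances $\Ent(Z)\subseteq Z$ and exits $\Ext(Z)\subseteq Z\times\cA$, such that:
\begin{enumerate}[label=(\alph*)]
\item If $e\in Z\times\cA$ is not an exit, then $\PP_t(\cdot\mid e)$ is the same for all $t$ and is supported on $Z$.
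\item If $e$ is an exit, then $\PP_t(\cdot\mid e)$ differs between some two tasks and is always supported on entrances.
\end{enumerate}
\end{definition}

The learner is not told the clusters, entrances or exits. We write $K$ and $L$ for the total numbers of exits and entrances. We assume $K\ge1$, since otherwise exit detection can be skipped.

\paragraph{Query Model.} The learner may play episodes of any length from $s_0$ in any task. Its query complexity is the total number of time steps played.

\section{Meta-Training Analysis}

\subsection{Coverage and Bellman Inequalities}

Let $\M\setminus e$ be the MDP in which using $e$ ends the episode with no further reward. The pair $e$ is \emph{$\alpha$-important} for $\M$ if $V^*(\M\setminus e)<V^*(\M)-\alpha$.

\begin{assumption}[$(\alpha,\zeta)$-coverage]\label{as:cov}
For every exit $e$ there are tasks $i$ and $t$ such that:
\begin{enumerate}[label=(\alph*)]
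\item $e$ is $\alpha$-important for $\M_i$.
\item The MDP $\bar\M$ obtained from $\M_t$ by replacing $\PP_t(\cdot\mid e)$ with $\PP_i(\cdot\mid e)$ satisfies $V^*(\bar\M)>V^*(\M_t)+\zeta$.
\end{enumerate}
\end{assumption}

The original condition concerns all sets of exits, and Assumption~\ref{as:cov} is its restriction to singletons. Since $\alpha,\zeta<H$ and both may be decreased, we take $\alpha,\zeta\le1$ at the cost of a factor $\mathrm{poly}(H)$.

\paragraph{Certificates as a Detection Mechanism.} Call $W^t=(W^t_0,\dots,W^t_H)$, with $W^t_H=0$, a \emph{certificate} for task $t$ if
\[
r_t(e)+\PP_tW^t_{h+1}(e)\le W^t_h(s)\qquad\text{for all $h<H$ and $e=(s,a)$}.
\]
By \eqref{eq:tel}, a certificate proves that $V^*(\M_t)\le W^t_0(s_0)$. Suppose this bound is tight to within $\zeta/2$. Then $W^t$ cannot be a certificate for $\bar\M$, whose value is too large. The only inequalities that have changed are those at $e$, so one of them fails when $\PP_i$ replaces $\PP_t$. At a non-exit, the same replacement changes nothing.

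\begin{example}
Suppose a gate is closed in task $t$ and blocks a shortcut to the goal. Then $W^t$ is much larger behind the gate than in front of it. In a task $i$ where the gate is open, walking through it raises $W^t$ in a single step. No pair with shared dynamics can raise $W^t$ in expectation.
\end{example}

\subsection{Algorithm Outline}

The learner runs three phases once each. Details are in Section~\ref{sec:alg}.

\paragraph{Phase I: Learning Certificates.} In each task, optimistic value iteration produces a nearly tight certificate and a near-optimal policy.

\paragraph{Phase II: Exit Detection.} Each policy is played in its own task, where it must often use every $\alpha$-important pair. A pair is declared an exit if these samples significantly violate some task's certificate.

\paragraph{Phase III: Learning the Clusters.} The first task is explored with horizon $2H$. Its empirical model, cut at the exits, is used for planning.

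\subsection{Meta-Training Guarantee}

\begin{definition}[Hierarchy oracle]\label{def:oracle}
A query $(x,f,r,\tilde H)$ consists of an entrance $x$, a map $f$ from exits to two new absorbing states $\{\ominus_S,\ominus_F\}$, a reward function $r$, and a horizon $\tilde H\le H$. The \emph{query MDP} starts at $x$ and has reward $r$ and horizon $\tilde H$. In it, each exit $e$ leads to $f(e)$, and non-exits keep their shared dynamics. An \emph{$\epsilon$-suboptimal hierarchy oracle} answers every query with an $\epsilon$-suboptimal policy for the query MDP.
\end{definition}

\begin{theorem}[Meta-training guarantee, informal]
Under Assumption~\ref{as:cov} and the reachability assumptions of Section~\ref{sec:other}, with probability at least $1-p$, the learner finds the exits, implements an $\epsilon$-suboptimal hierarchy oracle, and determines for each entrance the exits of its cluster. Its query complexity is
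\[
\tilde O\left[T\left(\frac{SA}{\min(\alpha,\zeta)^2}+\frac1{\alpha\zeta^2}\right)+\frac{S^2A}{\epsilon^2}\right]\mathrm{poly}(H).
\]
\end{theorem}

For comparison, \citet{chua2021} also assume that distinct dynamics of an exit are $\beta$-separated in total variation, and obtain
\[
\tilde O\left[T\left(\frac{KL}{\alpha\min(\zeta,\beta)^2}+\frac{KS}{\alpha\zeta^2}+\frac{SA}{\min(\alpha,\zeta)^2}+\frac{KS^2A}{\alpha}\right)+\frac{S^4A}{\min(\epsilon,\zeta)}+\frac{S^2A}{\min(\epsilon,\zeta)^2}\right]\mathrm{poly}(H).
\]
Both displays suppress reachability constants. Section~\ref{sec:main} gives the formal statement and compares the bounds with these constants included.

\section{Conclusion}

We have shown that coverage makes each exit visible in a single Bellman inequality, which reduces exit detection to estimating means. The resulting oracle can be used unchanged in the meta-test analysis of \citet{chua2021}. Their theorem leaves the polynomial in $H$ unspecified; ours has degree ten, which is higher than their parameter choices give. Reducing this degree, and extending the test to function approximation, are natural next steps.

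\appendix

\section{Meta-Training Proofs}

\subsection{Algorithm}\label{sec:alg}

Let $\rho,\epsilon_0\in(0,1]$ be the reachability constants of Section~\ref{sec:other}. Set $\eta=\min(\alpha,\zeta)$ and $\bar\epsilon=\min(\epsilon,\epsilon_0)$. Let $\iota=c_0\log\Lambda$, where $\Lambda=2SAHT/(p\alpha\zeta\rho\bar\epsilon)$ and $c_0$ is a large absolute constant. The batch sizes are
\[
N_1=\left\lceil\frac{3200H^8SA\iota^3}{\eta^2}\right\rceil,\qquad
N_2=\left\lceil\frac{68H^5\iota}{\alpha\zeta^2}\right\rceil,\qquad
N_3=\left\lceil\frac{12800H^7S^2A\iota^3}{\rho\bar\epsilon^2}\right\rceil.
\]
For large $c_0$ we have $\iota\ge\log N_j\ge1$ for each $j$.

\paragraph{The subroutine $\Explore(\M,D,N)$.} Maintain tables $G_h(e)$ for $0\le h\le D$, initially equal to $D-h$, and write $U_h(s)=\max_aG_h(s,a)$. The visits to each $(h,e)$ are grouped into consecutive \emph{stages} of lengths $\ell_1=D$ and $\ell_{j+1}=\ell_j+\lfloor\ell_j/D\rfloor$. Play $N$ episodes of length $D$ as follows, and return their empirical model.
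\begin{enumerate}
\item At time $h$, take an action maximizing $G_h(s_h,\cdot)$, and record the number $U_{h+1}(s_{h+1})$ for $(h,e_h)$.
\item After the episode, for each $(h,e)$ that has just completed a stage, of length $\ell$ and with records summing to $R$, set
\[
G_h(e)\gets\min\left\{G_h(e),\ \frac{(1+1/D)R+3D^2\iota}{\ell}\right\}.
\]
\end{enumerate}

\paragraph{Phase I.} For each task $t$, set $W^t_H=0$. For $h=H-1,\dots,0$, obtain $(\hat\PP^t_h,n^t_h)$ from a fresh call to $\Explore(\M_t,H,N_1)$, and set
\[
b^t_h=H\sqrt{\iota/n^t_h},\qquad
Q^t_h=\min\bigl\{H-h,\ r_t+\hat\PP^t_hW^t_{h+1}+b^t_h\bigr\},\qquad
W^t_h(s)=\max_aQ^t_h(s,a).
\]
Let $\pi_t$ be the greedy policy for $Q^t$.

\paragraph{Phase II.} For each task $i$, play $\pi_i$ in $\M_i$ for $N_2$ episodes, and let $(\hat\PP_i,n_i)$ be their empirical model. Flag $e=(s,a)$ if, for some $i$, $t$ and $h$,
\begin{equation}\label{eq:test}
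r_t(e)+\hat\PP_iW^t_{h+1}(e)-W^t_h(s)>H\sqrt{\iota/n_i(e)}.
\end{equation}

\paragraph{Phase III.} Obtain $(\hat\PP_0,n_0)$ from $\Explore(\M_1,2H,N_3)$.

\subsection{Other Assumptions}\label{sec:other}

The following conditions are used only for Phase III. The original paper imposes the first in every task.

\begin{assumption}[Reachable entrances]\label{as:ent}
For every entrance $x$, some policy in $\M_1$ visits $x$ before time $H$ with probability at least $\rho$.
\end{assumption}

\begin{assumption}[Reachable exits]\label{as:ext}
For every cluster $Z$, $x\in\Ent(Z)$ and $(g,a)\in\Ext(Z)$, some policy started at $x$ visits $g$ before time $H$, without first using an exit, with probability at least $\epsilon_0$.
\end{assumption}

\subsection{Verifying Exit Detection}

Lemma~\ref{lem:conc} collects the standard concentration bounds that we use. We argue on the event that every application of it succeeds, and bound the failure probability in Section~\ref{sec:final}.

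\subsubsection{Exploration Analysis}

We first show that after \Explore{}, no policy spends much time on rarely sampled pairs.

\begin{lemma}\label{lem:explore}
The counts $n$ returned by $\Explore(\M,D,N)$ satisfy, simultaneously for all policies $\pi$ in $\M$,
\[
\E_\pi\sum_{h<D}\frac1{n(e_h)}\le\frac{200D^4SA\iota^2}{N}.
\]
\end{lemma}

\begin{proof}
A superscript $k$ refers to episode $k$, and $G,U$ denote the final tables. The tables are nonnegative and never increase. We show that $U_0(s_0)$ lies between the two sides.

\textbf{Bounding $U_0(s_0)$ from below.} By \eqref{eq:tel} with reward $1/n$ and horizon $D$, it suffices to prove
\begin{equation}\label{eq:super}
G_h(e)\ge 1/n(e)+\PP U_{h+1}(e)\qquad\text{for all $h<D$ and $e$}.
\end{equation}
If $G_h(e)=D-h$, this follows from $U_{h+1}\le D-h-1$. Otherwise, $G_h(e)$ was set by a stage of some length $\ell\le n(e)$ with sum $R$. Let $X_k$ be $1/D$ times the record that episode $k$ contributes to this stage, or zero if it contributes none. Whether it contributes is known before $s^k_{h+1}$ is drawn, and the record then has conditional mean $\PP U^k_{h+1}(e)$. Lemma~\ref{lem:conc}(c) with $\lambda=1/D$, applied for every $(h,e)$ and every stage index, gives
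\[
\ell\,\PP U_{h+1}(e)\le\sum_{k\text{ in the stage}}\PP U^k_{h+1}(e)\le(1+1/D)R+D(D+1)\iota\le\ell\,G_h(e)-1.
\]
Dividing by $\ell$ proves \eqref{eq:super}.

\textbf{Bounding $U_0(s_0)$ from above.} Let $\Sigma_h=\sum_kU^k_h(s^k_h)$. For $h<D$, greediness gives $\Sigma_h=\sum_kG^k_h(e^k_h)$, and the records made at time $h$ sum to $\Sigma_{h+1}$.

Fix $(h,e)$. Since $1+\frac1{2D}\le\ell_{j+1}/\ell_j\le1+\frac1D$, it completes at most $1+2D\log_2N\le4D\iota$ stages. Its first stage contributes at most $D^2$ to $\Sigma_h$. If stage $j$ is completed with sum $R_j$, then stage $j+1$ contributes at most
\[
\frac{\ell_{j+1}}{\ell_j}\bigl[(1+1/D)R_j+3D^2\iota\bigr]\le(1+1/D)^2R_j+6D^2\iota.
\]
Summing over $j$ and $e$ gives $\Sigma_h\le(1+1/D)^2\Sigma_{h+1}+25D^3SA\iota^2$. Since $\Sigma_D=0$ and $(1+1/D)^{2D}<8$, we conclude that $NU_0(s_0)\le\Sigma_0\le200D^4SA\iota^2$.
\end{proof}

\subsubsection{Phase I Analysis}

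\begin{proposition}\label{prop:cert}
Each $W^t$ is a certificate for task $t$, and
\[
V^*(\M_t)\le W^t_0(s_0)\le V^{\pi_t}(\M_t)+\eta/2.
\]
\end{proposition}

\begin{proof}
The function $W^t_{h+1}$ takes values in $[0,H-h-1]$ and is fixed before the batch for step $h$ is drawn. Lemma~\ref{lem:conc}(a) therefore gives
\[
r_t+\PP_tW^t_{h+1}\le Q^t_h\le r_t+\PP_tW^t_{h+1}+2b^t_h.
\]
The left inequality makes $W^t$ a certificate, so $V^*(\M_t)\le W^t_0(s_0)$. Under $\pi_t$ we have $W^t_h(s_h)=Q^t_h(e_h)$. By the right inequality, \eqref{eq:tel}, Jensen's inequality and Lemma~\ref{lem:explore},
\[
W^t_0(s_0)-V^{\pi_t}(\M_t)\le2\sum_{h<H}\E_{\pi_t}b^t_h(e_h)\le2H^2\sqrt{\frac{200H^4SA\iota^3}{N_1}}\le\frac\eta2.\qedhere
\]
\end{proof}

\subsubsection{Phase II Analysis}

\begin{proposition}\label{prop:exit}
The flagged pairs are exactly the exits.
\end{proposition}

\begin{proof}
For $e=(s,a)$, define
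\[
\Delta^{i,t}_h(e)=r_t(e)+\PP_iW^t_{h+1}(e)-W^t_h(s).
\]
The certificates are fixed before Phase II. By Lemma~\ref{lem:conc}(a), the left side of \eqref{eq:test} is thus within $H\sqrt{\iota/n_i(e)}$ of $\Delta^{i,t}_h(e)$. A non-exit has $\Delta^{i,t}_h(e)=\Delta^{t,t}_h(e)\le0$, so it is never flagged.

Now let $e$ be an exit, and take $i$, $t$ and $\bar\M$ from Assumption~\ref{as:cov}.

\textbf{The violation is large.} Apply \eqref{eq:tel} to $W^t$ and an optimal policy of $\bar\M$. The terms with $e_h\ne e$ are nonpositive, and $W^t_0(s_0)\le V^*(\M_t)+\zeta/2$. Hence
\begin{equation}\label{eq:viol}
\frac\zeta2<V^*(\bar\M)-W^t_0(s_0)\le\sum_{h<H}\Pr(e_h=e)\,\Delta^{i,t}_h(e),
\end{equation}
so $\Delta^{i,t}_h(e)>\zeta/(2H)$ for some $h$.

\textbf{The exit is sampled often.} Let $q$ be the probability that $\pi_i$ uses $e$ in $\M_i$. Trajectories in $\M_i$ and $\M_i\setminus e$ can be coupled until $e$ is used, so
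\[
V^*(\M_i)-\alpha/2\le V^{\pi_i}(\M_i)\le V^*(\M_i\setminus e)+qH<V^*(\M_i)-\alpha+qH.
\]
Thus $q>\alpha/(2H)$. Lemma~\ref{lem:conc}(c) with $\lambda=1$, applied to the indicators that each episode uses $e$, gives
\begin{equation}\label{eq:count}
n_i(e)\ge\frac{\alpha N_2}{4H}-\iota.
\end{equation}
This is at least $16H^4\iota/\zeta^2$. The threshold in \eqref{eq:test} and the estimation error are therefore both at most $\zeta/(4H)$, and $e$ is flagged.
\end{proof}

\subsection{Proving the Meta-Training Guarantee}\label{sec:main}

\begin{theorem}\label{thm:main}
Suppose the tasks have a latent hierarchy and satisfy Assumptions~\ref{as:cov}, \ref{as:ent} and~\ref{as:ext}. With probability at least $1-p$, the algorithm of Section~\ref{sec:alg} flags exactly the exits, and its data implement:
\begin{enumerate}[label=\textup{(\alph*)}]
\item an $\epsilon$-suboptimal hierarchy oracle;
\item a function $\mathrm{AvExt}$ with $\mathrm{AvExt}(x)=\Ext(Z)$ for every cluster $Z$ and every $x\in\Ent(Z)$.
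\end{enumerate}
Its query complexity is
\begin{equation}\label{eq:ours}
\tilde O\left[T\left(\frac{H^{10}SA}{\min(\alpha,\zeta)^2}+\frac{H^6}{\alpha\zeta^2}\right)+\frac{H^8S^2A}{\rho\min(\epsilon,\epsilon_0)^2}\right],
\end{equation}
and its running time is polynomial in this quantity.
\end{theorem}

The formal theorem of \citet[Appendix A.4]{chua2021} has the same conclusions (a) and (b). It further assumes $\beta$-separation, and that mixing the dynamics of different tasks changes the reachability of a state by at most a factor $C>1$. Up to logarithms and $\mathrm{poly}(H)$, its bound is
\begin{equation}\label{eq:theirs}
\begin{aligned}
&\frac{S^4A}{\min(\rho\bar\epsilon,\zeta/C)}+\frac{S^2A}{\min(\rho\bar\epsilon^2,\zeta^2/C)}\\
&\qquad+T\left(\frac{SA}{\min(\alpha,\zeta)^2}+\frac{KS}{\zeta\beta^2}+\frac{K^2}{\zeta^2}+\frac{CKS^2A}{\alpha}+\frac{CKL}{\alpha\min(\zeta,\beta)^2}\right).
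\end{aligned}
\end{equation}
The three terms of \eqref{eq:ours} are dominated by the third, last and second terms of \eqref{eq:theirs}, respectively. The last term is printed there with $\max(\zeta,\beta)$, whereas their informal theorem and their Table~1 both give $\min(\zeta,\beta)$. We take the former to be a misprint, but Appendix~\ref{sec:max} covers that reading too.

We now prove Theorem~\ref{thm:main}. By Proposition~\ref{prop:exit}, the exits are known.

\subsubsection{Implementing the Hierarchy Oracle}

Fix a query $(x,f,r,\tilde H)$ with query MDP $\M$. Let $\hat\M$ be the same MDP with $\hat\PP_0$ in place of the shared dynamics at non-exits. The oracle returns an optimal policy of $\hat\M$, found by value iteration. For part (a), it suffices to show that every deterministic Markov policy $\pi$ satisfies
\begin{equation}\label{eq:sim}
\lvert V^\pi(\M)-V^\pi(\hat\M)\rvert\le\bar\epsilon/2.
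\end{equation}

Consider the following policy in $\M_1$ with horizon $2H$. Try to reach $x$ as in Assumption~\ref{as:ent}. On first arrival, follow $\pi$ for $\tilde H$ steps or until an exit has been used, and then act arbitrarily. With probability at least $\rho$ it arrives before time $H$, and it then reproduces a trajectory of $\pi$ in $\M$ up to absorption. Lemma~\ref{lem:explore} with $D=2H$ gives
\[
\rho\,\E_{\M,\pi}\sum_{h<\tilde H:\,s_h\in\cS}\frac1{n_0(e_h)}\le\frac{3200H^4SA\iota^2}{N_3}.
\]
Apply \eqref{eq:tel} in $\M$, taking $W$ to be the value function of $\pi$ in $\hat\M$. The term at time $h$ is zero at exits and absorbing states, and is $(\PP_1-\hat\PP_0)W_{h+1}(e_h)$ elsewhere. By Lemma~\ref{lem:conc}(b) and Cauchy--Schwarz,
\[
\lvert V^\pi(\M)-V^\pi(\hat\M)\rvert\le H\,\E_{\M,\pi}\sum_{h<\tilde H:\,s_h\in\cS}\sqrt{\frac{S\iota}{n_0(e_h)}}\le\sqrt{\frac{3200H^7S^2A\iota^3}{\rho N_3}}\le\frac{\bar\epsilon}2.
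\]
The events used here do not depend on the query, so \eqref{eq:sim} holds for all queries at once.

\subsubsection{Determining Available Exits}

Draw an edge $s\to s'$ whenever $\hat\PP_0(s'\mid s,a)>0$ for some non-exit $(s,a)$. Let $\mathrm{AvExt}(x)$ be the set of exits $(g,a)$ such that $g$ is reachable from $x$ in this graph.

Let $x\in\Ent(Z)$. No edge leaves a cluster, so $\mathrm{AvExt}(x)\subseteq\Ext(Z)$. Conversely, given $e\in\Ext(Z)$, consider a query from $x$ with horizon $H$ whose reward is the indicator of $e$. Assumption~\ref{as:ext} gives $V^*(\M)\ge\epsilon_0$, so $V^*(\hat\M)>0$ by \eqref{eq:sim}. Hence $e\in\mathrm{AvExt}(x)$, which proves part (b).

\subsubsection{Failure Probability and Query Complexity}\label{sec:final}

The number of applications of Lemma~\ref{lem:conc} and all batch sizes are bounded by a fixed polynomial in $\Lambda$ and $\iota$. The total failure probability is thus at most $\mathrm{poly}(\Lambda,\iota)\exp(-\iota)$, which is below $p$ for large $c_0$. The three phases use $TH^2N_1+THN_2+2HN_3$ time steps, which gives \eqref{eq:ours}. The computation consists of table updates, the tests \eqref{eq:test}, value iteration and graph search. This proves Theorem~\ref{thm:main}.\qed

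\subsection{Technical Lemma}

\begin{lemma}\label{lem:conc}
Let $\iota\ge1$, and let $(\hat\PP,n)$ be the empirical model of $m$ time steps collected adaptively under $\PP$. Statements \textup{(a)} and \textup{(b)} each fail with probability at most $2SAm\exp(-\iota)$, and \textup{(c)} fails with probability at most $\exp(-\iota)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For $f:\cS\to[0,H]$ fixed in advance, $\lvert(\hat\PP-\PP)f(e)\rvert\le H\sqrt{\iota/n(e)}$ for all $e$.
\item $\TV{\hat\PP(\cdot\mid e)-\PP(\cdot\mid e)}\le\sqrt{S\iota/n(e)}$ for all $e$.
\item For fixed $\lambda>0$ and an adapted sequence $X_1,\dots,X_N\in[0,1]$ with $\mu_k=\E[X_k\mid\mathcal F_{k-1}]$,
\[
\sum_k\mu_k\le(1+\lambda)\sum_kX_k+(1+1/\lambda)\iota.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) are trivial at unused pairs. For each $e$, draw in advance $m$ independent next states, to be revealed in order as $e$ is used. Hoeffding's inequality for every prefix of every list gives (a). Applying it to the $2^S$ indicator functions with deviation $\sqrt{S\iota/n}$ gives (b), since $2^S\exp(-2S\iota)\le\exp(-\iota)$.

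For (c), put $\theta=\lambda/(1+\lambda)$. Convexity and $\exp(-\lambda)\le1-\theta$ give $\exp(-\lambda x)\le1-\theta x$ on $[0,1]$. Hence $\E[\exp(\theta\mu_k-\lambda X_k)\mid\mathcal F_{k-1}]\le1$, and $Y=\sum_k(\theta\mu_k-\lambda X_k)$ has $\E\exp(Y)\le1$. By Markov's inequality, $Y\le\iota$ with probability at least $1-\exp(-\iota)$. Divide by $\theta$.
\end{proof}

\section{The Bound as Printed}\label{sec:max}

This appendix is not needed for Theorem~\ref{thm:main}. It shows that \eqref{eq:theirs} can be attained even with $\max(\zeta,\beta)$ in its last term. Theorem~\ref{thm:main} already does so when $\beta\le\zeta$, so let $\beta>\zeta$.

Let $q_t(e)$ be the largest probability with which a policy uses $e$ in $\M_t$. The two further assumptions of \citet{chua2021} imply that $q_t(e)\le Cq_1(e)$, and that $\PP_i(\cdot\mid e)$ and $\PP_1(\cdot\mid e)$ are either equal or at least $\beta$ apart in total variation.

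Multiply $\Lambda$ by $C/\beta$. For a large absolute constant $c_1$, take $N_2=\lceil c_1H^3L\iota/(\alpha\beta^2)\rceil$ and add $\lceil c_1CH^8S^2A\iota^3/\zeta^2\rceil$ to $N_3$. These sizes fit the printed bound. For $e=(s,a)$, write $w_0=\sqrt{S\iota/n_0(e)}$ and $w_i=\sqrt{L\iota/n_i(e)}$. In addition to \eqref{eq:test}, flag $e$ if either:
\begin{enumerate}[label=(\roman*)]
\item $r_t(e)+\hat\PP_0W^t_{h+1}(e)-W^t_h(s)>Hw_0$ for some $t$ and $h$; or
\item $\hat\PP_0(\cdot\mid e)$ has at most $L$ atoms, and $\TV{\hat\PP_0(\cdot\mid e)-\hat\PP_i(\cdot\mid e)}>w_0+w_i$ for some $i$.
\end{enumerate}

\paragraph{Non-exits are not flagged.} For (i), this follows from Lemma~\ref{lem:conc}(b). The proof of that part, applied to the at most $(S+1)^L$ sets $B\subseteq\cS$ with $|B|\le L$, also gives $\lvert\hat\PP_i(B\mid e)-\PP_i(B\mid e)\rvert\le w_i$ for all such $B$. The distance in (ii) is attained on a subset of the support of $\hat\PP_0(\cdot\mid e)$, so at a non-exit it is at most $w_0+w_i$.

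\paragraph{Exits are flagged.} Take $i$ and $t$ from Assumption~\ref{as:cov}, and let $\Delta=\max_h\Delta^{i,t}_h(e)>0$. Since $\bar\M$ and $\M_t$ agree until $e$ is used, \eqref{eq:viol} gives $\zeta/2<Hq_t(e)\Delta$. Therefore $Cq_1(e)\ge q_t(e)\ge q_t(e)^2>\zeta^2/(2H\Delta)^2$. Lemma~\ref{lem:explore} gives $q_1(e)/n_0(e)\le3200H^4SA\iota^2/N_3$, and so $Hw_0\le\Delta/8$. Also, \eqref{eq:count} gives $Hw_i\le\beta/8$.

If $\Delta>\beta$, then \eqref{eq:test} flags $e$. If $\PP_i(\cdot\mid e)=\PP_1(\cdot\mid e)$, then (i) does. In the remaining case these two distributions are at least $\beta$ apart, and $w_0+w_i\le\beta/4$. Both are supported on the $L$ entrances, so their estimates have total variation errors at most $w_i$ and $w_0$, and (ii) flags $e$. The rest of the proof of Theorem~\ref{thm:main} is unchanged.

\end{document}
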